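# HOW FAST IS THE RMIL–HS HYBRID? WORST-CASE RATES UNDER EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

The hybrid conjugate gradient method of Hemici, Khelladi and Benterki uses the coefficient $(1-\theta_k)\beta_k^{RMIL}+\theta_k\beta_k^{HS}$. We ask whether the RMIL term improves the rate of convergence. Assuming exact line search and no restarts, we measure the worst-case local speed at a nondegenerate minimizer as the condition number $\kappa$ grows, on a scale where steepest descent has speed 1. In arbitrary dimension HS, with speed 2, is the slowest member of the family. A constant weight $\theta\in[2/3,1]$ has speed exactly $2\theta/(2\theta-1)$, a smaller one has speed at least 3, and RMIL has speed between $7/2$ and $7.16$. In two variables we find the exact worst-case rate for every constant weight and every $\kappa$; its order changes at $\theta=1/2$. Finally, on convex quadratics in three variables, RMIL can need order $\kappa$ iterations per digit from the standard start, with or without Powell's restart.

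*Keywords:* unconstrained optimization, hybrid conjugate gradient method, RMIL, rate of convergence, exact line search

*Classification:* 65K05, 90C30

## 1. INTRODUCTION

Nonlinear conjugate gradient methods store only a few vectors, which makes them a standard choice for large problems of the form

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

With $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, they iterate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{2}$$

The coefficients of Hestenes–Stiefel (HS) [9] and of Rivaie et al. (RMIL) [13] are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{RMIL}=\frac{g_{k+1}^Ty_k}{\|d_k\|^2}. \tag{3}$$

Hemici, Khelladi and Benterki [8] combine them as

$$\beta_k=(1-\theta_k)\beta_k^{RMIL}+\theta_k\beta_k^{HS},\qquad 0\le\theta_k\le1, \tag{4}$$

and study global convergence and numerical performance. Global convergence of RMIL itself is treated in [13] and corrected in [5]. These results do not say whether mixing RMIL into HS makes it faster or slower.

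More is known about HS, which coincides with the Polak–Ribière–Polyak method under exact line search. Crowder and Wolfe [4] and Powell [11] showed that it can converge only linearly when it enters a quadratic region with a nonstandard direction. Das Gupta et al. [6] give worst-case bounds on strongly convex functions. Two-step Chebyshev estimates are known for conjugate gradient eigensolvers [10], so we do not regard the speed 2 of HS as new. We know of no sharp rate for RMIL or for (4) with $\theta_k<1$.

Our aim is to find such rates. Throughout, the line search is exact. We consider runs that converge to a minimizer $x^*$ of a $C^2$ function whose Hessian $H=\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$. The root factor of a run is $R=\limsup\|x_k-x^*\|^{1/k}$, with $R=0$ if the run terminates.

For an interval $I\subset[0,1]$, let $R(I,\kappa)$ be the supremum of $R$ over all dimensions and all such unrestarted runs with weights in $I$. Define the *speed*

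$$s(I)=\liminf_{\kappa\to\infty}\frac\kappa2\,\bigl(1-R(I,\kappa)\bigr),\qquad s(\theta)=s(\{\theta\}). \tag{5}$$

Steepest descent has worst-case factor $(\kappa-1)/(\kappa+1)$, hence speed 1. We prove the following.

- No choice of weights has speed below that of HS, $s(1)=2$. Weights bounded away from 1 give a strictly larger speed.
- $s(\theta)=2\theta/(2\theta-1)$ for $2/3\le\theta\le1$, and $s(\theta)\ge3$ for $\theta<2/3$.
- For RMIL, $7/2\le s(0)\le\psi^7\approx7.159$, where $\psi^3=\psi+1$. The value $\psi^7$ is exact in two variables, where we determine the worst-case factor for every constant weight.
- On convex quadratics, the worst-case number of RMIL iterations per digit has order $\kappa$, already in three variables.

Section 2 describes the algorithm and bounds its root factor from above. Section 3 constructs slow runs, which give the bounds from below. Section 4 concludes.

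## 2. THE HYBRID METHOD AND ITS RATE OF CONVERGENCE

### 2.1. Algorithm

**Step 0:** Choose $x_0$, and put $d_0=-g_0$, $k=0$.

**Step 1:** If $g_k=0$, stop.

**Step 2:** Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies $g_{k+1}^Td_k=0$.

**Step 3:** Choose $\theta_k\in[0,1]$ and compute $d_{k+1}$ from (2) and (4).

**Step 4:** Increase $k$ by one and return to Step 1.

We write

$$G_k=\|g_k\|^2,\quad r_k=\frac{G_{k+1}}{G_k},\quad \tau_k=\frac{G_k}{\|d_k\|^2},\quad \xi_k=-\frac{g_{k+1}^Tg_k}{G_{k+1}},\quad z_k=1+\xi_k,\quad C_k=\xi_k\sqrt{r_k}.$$

Step 2 gives $g_k^Td_k=-G_k$ and $d_k^Ty_k=G_k$. Hence $\tau_k\in(0,1]$ is the squared cosine of the angle between $d_k$ and $-g_k$. Moreover $\beta_k^{HS}=z_kr_k$ and $\beta_k^{RMIL}=\tau_k\beta_k^{HS}$, so

$$\beta_k=\gamma_kz_kr_k,\qquad \gamma_k=\theta_k+(1-\theta_k)\tau_k\in[\tau_k,1]. \tag{6}$$

Thus the hybrid shortens the HS coefficient by a factor that depends on the current angle.

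### 2.2. Convergence analysis: reduction to quadratics

After translating and scaling $f$, we may assume that $x^*=0$ and that the eigenvalues of $H$ lie in $[1/\kappa,1]$. A *quadratic run* is a sequence of nonzero iterates generated by Steps 2–4 on $\frac12x^THx$, from any $d_0$ with $g_0^Td_0=-G_0$. For such a run put

$$F_k=g_k^TH^{-1}g_k,\qquad \rho_k=\sqrt{F_{k+1}/F_k},\qquad U_k=\kappa G_k/F_k\ge1,\qquad \Lambda=\tfrac12\log\kappa .$$

Then $F_k-F_{k+1}=\alpha_kG_k$, that is, $1-\rho_k^2=\alpha_kU_k/\kappa$.

**Lemma 2.1.** Suppose that a run with weights in a closed interval $I$ has root factor $R>0$. For every $N$ there is a quadratic run $x_0,\dots,x_N$, with the same $H$ and with weights in $I$, such that $F_N\ge R^{2N}F_0$.

*Proof.* Let $A_k$ be the mean Hessian on $[x_k,x_{k+1}]$, so that $A_k\to H$ and $y_k=\alpha_kA_kd_k$. For large $k$, the vector $\beta_k^{HS}d_k$ is the $A_k$-orthogonal projection of $g_{k+1}$ on the line through $d_k$. As $0\le\gamma_k\le1$, we get $\|d_{k+1}\|_{A_k}\le\|g_{k+1}\|_{A_k}$, and so $\|d_k\|=O(\|g_k\|)$.

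By local convexity, $e_k=f(x_k)-f(0)$ eventually decreases. Also $e_k\sim\frac12x_k^THx_k$, so $\limsup_k e_{k+N}/e_k\ge R^{2N}$. Along a subsequence attaining this upper limit, divide $x_{k+j}$, $g_{k+j}$ and $d_{k+j}$, for $0\le j\le N$, by $\|x_k\|$. The resulting vectors are bounded and stay away from zero. A further subsequence of them, and of the weights, converges to the required run. □

**Lemma 2.2.** Every quadratic run satisfies

$$\tau_k=\tau_{k+1}\left(\tau_k+\beta_k^2/r_k\right), \tag{7}$$

$$\frac{\xi_{k+1}r_{k+1}}{\alpha_{k+1}}=\frac{(1-\gamma_k)z_k\beta_k}{\alpha_k}, \tag{8}$$

$$\alpha_k\ge1+r_k+2\xi_kr_k, \tag{9}$$

$$\frac1{\alpha_{k+1}}+\frac{(2-\gamma_k)z_k\beta_k}{\alpha_k}=\frac{g_{k+1}^THg_{k+1}}{G_{k+1}}\le1+\frac1\kappa-\frac1{U_{k+1}}, \tag{10}$$

$$C_k+\frac{2\rho_k}{\sqrt{U_kU_{k+1}}}\le1, \tag{11}$$

$$\operatorname{artanh}\rho_k+\operatorname{artanh}C_k\le\Lambda. \tag{12}$$

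Moreover $1\le\alpha_k/\tau_k\le\kappa$. For $k\ge1$ we have $\xi_k\ge0$, $\beta_k>0$, $\alpha_k\ge1$ and $\tau_k\ge1/\kappa$.

*Proof.* Relation (7) restates $\|d_{k+1}\|^2=G_{k+1}+\beta_k^2\|d_k\|^2$. Next,

$$d_k^THd_k=G_k/\alpha_k,\qquad d_{k+1}^THd_k=d_{k+1}^Ty_k/\alpha_k=-(1-\gamma_k)z_kG_{k+1}/\alpha_k .$$

Since $g_{k+1}=\beta_kd_k-d_{k+1}$, we have $g_{k+2}^Tg_{k+1}=\beta_k\alpha_{k+1}d_{k+1}^THd_k$, which is (8). Expanding $g_{k+1}^THg_{k+1}$ in the same way gives the equality in (10). The inequality in (10) follows from $H+\kappa^{-1}H^{-1}\preceq(1+\kappa^{-1})\mathrm{Id}$. Relation (9) is $\|y_k\|^2\le\alpha_k^2d_k^THd_k$.

Exact line search gives $g_k^TH^{-1}g_{k+1}=F_{k+1}$. For $p=g_k/\|g_k\|+g_{k+1}/\|g_{k+1}\|$ we therefore have

$$2-2C_k=\|p\|^2\ge\frac{p^TH^{-1}p}{\kappa}\ge\frac{4F_{k+1}}{\kappa\sqrt{G_kG_{k+1}}},$$

which is (11).

Relation (12) is a form of Wielandt's inequality [2]. Let $P$ and $Q$ be the Gram matrices of $g_k,g_{k+1}$ in the $H^{-1}$ and Euclidean inner products. The corresponding cosines are $\rho_k$ and $-C_k$, and the eigenvalues of $P^{-1}Q$ lie in $[1/\kappa,1]$. Hence

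$$2\cosh\Lambda\ge\frac{\operatorname{tr}P^{-1}Q}{\sqrt{\det P^{-1}Q}}\ge\frac{2(1+\rho_kC_k)}{\sqrt{(1-\rho_k^2)(1-C_k^2)}}=2\cosh(\operatorname{artanh}\rho_k+\operatorname{artanh}C_k).$$

Finally, $\alpha_k/\tau_k=\|d_k\|^2/d_k^THd_k$, and the right side of (8) is nonnegative by (6). These two facts and (9) give the remaining claims. □

### 2.3. Two variables

For a constant weight $\theta$, define

$$\Phi(m)=\frac{(1-\theta)m^3}{1-(1-\theta)m^2}.$$

If $\theta<1$ and $\kappa>1$, monotonicity shows that there is a unique pair $(\rho,m)\in(0,1)^2$ with

$$\rho=\Phi(m),\qquad (1+\rho)(1+m)=\kappa(1-\rho)(1-m). \tag{13}$$

The second equation says that $\operatorname{artanh}\rho+\operatorname{artanh}m=\Lambda$. We denote this $\rho$ by $\rho(\theta,\kappa)$.

**Theorem 2.3.** If $n=2$ and $\theta_k\equiv\theta<1$, then $R\le\rho(\theta,\kappa)$.

*Proof.* Assume $R>0$ and take the run of Lemma 2.1. In the plane, $g_{k+1}\perp d_k$ implies $C_k^2=1-\tau_k$. For $k\ge2$ we may therefore write $C_k=\tanh a_k$ with $a_k>0$. Put $\omega_k=(1-\gamma_k)/\gamma_k$, so that $\omega_kC_k=\Phi(C_k)$. Relations (7) and (8) give

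$$\sqrt{r_{k+1}}=\omega_kC_{k+1}\,\frac{\alpha_{k+1}/\tau_{k+1}}{\alpha_k/\tau_k}.$$

Multiply over $2\le k\le N-2$, using $\omega_2\le\kappa$ and $1\le\alpha_k/\tau_k\le\kappa$. This yields

$$\kappa^{-1/2}R^N\le\frac{\|g_N\|}{\|g_3\|}\le\kappa^2\prod_{k=3}^{N-2}\Phi(\tanh a_k).$$

By (12) we also have $R^N\le\prod_{k=3}^{N-2}\tanh(\Lambda-a_k)$.

Both $\tanh(\Lambda-a)$ and

$$\Phi(\tanh a)=\frac{(1-\theta)\tanh a}{\theta+(\sinh a)^{-2}}$$

are log-concave in $a$, because $\tanh$ and $\sinh$ are log-concave and a sum of log-convex functions is log-convex. Let $\bar a$ be the mean of $a_3,\dots,a_{N-2}$. Jensen's inequality gives

$$\kappa^{-5/2}R^N\le\min\{\Phi(\tanh\bar a),\,\tanh(\Lambda-\bar a)\}^{N-4}\le\rho(\theta,\kappa)^{N-4}.$$

Let $N\to\infty$. □

### 2.4. Any number of variables

Put $J(\theta)=2\theta/(2\theta-1)$ for $\theta>1/2$, and $J(\theta)=\infty$ otherwise.

**Theorem 2.4.**

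(a) For variable weights, $s([0,\theta])\ge\min\{J(\theta),\,3\sqrt3/2\}$.

(b) For a constant weight, $s(\theta)\ge J(\theta)$ if $\theta\ge2/3$, and $s(\theta)\ge3$ if $\theta<2/3$. Moreover $s(0)\ge7/2$.

*Proof.* Let $s$ be the speed in question, and assume that it is finite. We pass to a limit of slow runs. In that limit, either the directions are orthogonal to the gradients or they never are, and we bound each case separately.

**Part 1: a stationary limit.** Choose $\kappa_i\to\infty$ and runs with $\kappa_i(1-R_i)/2\to s$. Lemma 2.1 supplies quadratic runs of length $N_i\ge\kappa_i$. Since $\alpha_kU_k\le\kappa_i\log(F_k/F_{k+1})$, the average of $\alpha_kU_k$ over $1\le k<N_i$ is at most $4s+o(1)$.

Let $\sigma_k$ be the spectral measure of $\sqrt{\kappa_i/F_k}\,g_k$ with respect to $H$. It is a measure on $[0,1]$ of mass $U_k$. Move the origin of time to a uniformly random index in $[1,N_i)$. The sequences $(\alpha_k,U_k,C_k,\tau_k,\theta_k,\sigma_k)_k$ are tight, so a subsequence converges in law to a stationary two-sided sequence.

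In the limit $r_k=U_{k+1}/U_k$ and $\xi_k\ge0$. Relations (6)–(11) hold with $\rho_k=1$ and $1/\kappa=0$, and $\tau_k=0$ is now possible. By Fatou's lemma,

$$\mathbb E\,\alpha U\le4s. \tag{14}$$

Here and below we omit the time index where stationarity allows it.

Before the limit, (7) shows that the average of $\log(\tau+\beta^2/r)$ is at least $-(\log\kappa_i)/(N_i-1)$. Also $\tau+\beta^2/r\le1+(1+\sqrt r)^2\le3\alpha$, so the positive parts of these logarithms are uniformly integrable. Hence, in the limit,

$$\mathbb E\log(\tau+\beta^2/r)\ge0. \tag{15}$$

By (7), $\tau_k>0$ implies $\tau_{k+1}>0$. By stationarity, almost every sequence therefore lies in one of the invariant events

$$\Omega_0=\{\tau_k=0\ \text{for all }k\},\qquad \Omega_+=\{\tau_k>0\ \text{for all }k\}.$$

On $\Omega_+$ we have $\log(\tau_k+\beta_k^2/r_k)=\log\tau_k-\log\tau_{k+1}$. This has mean zero on almost every ergodic component. Indeed, its positive part is integrable, so its time averages converge to its mean, and they also tend to zero in probability. Thus (15) remains true conditionally on $\Omega_0$, if that event has positive probability.

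For $X\ge0$ with $\mathbb E\log^+X<\infty$, write $[X]=\exp\mathbb E\log X$ for the geometric mean. We use the standard properties

$$[XY]=[X][Y],\qquad [X+Y]\ge[X]+[Y],\qquad [X]\le\mathbb EX.$$

The variables $\alpha,U,r,1/r,z,\beta$ all have integrable $\log^+$. Both on $\Omega_0$ and on ergodic components, $[r]=1$.

**Part 2: the event $\Omega_0$.** Take all means conditionally on $\Omega_0$. Here $\gamma_k=\theta_k\le\theta$, and (15) gives $[\beta]\ge1$. In particular $\theta>0$, and $\log\beta$ and $\log\gamma$ are integrable. Since $z\beta=\beta^2/(\gamma r)$, relations (8) and (10) give

$$[C]=[\xi]\ge\frac{1-\theta}{\theta},\qquad \frac1{[\alpha]}\left(1+\frac{2-\theta}{\theta}\right)+\frac1{[U]}\le1 .$$

By (11), $[C]+2/[U]\le1$. Hence $\theta>1/2$ and $[U]\ge J(\theta)\ge2$. The function $x^2/(x-1)$ increases for $x\ge2$, so

$$\mathbb E\,\alpha U\ge[\alpha][U]\ge\frac2\theta\,\frac{[U]^2}{[U]-1}\ge\frac2\theta\,\frac{J(\theta)^2}{J(\theta)-1}=4J(\theta). \tag{16}$$

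**Part 3: accumulated momentum on $\Omega_+$.** From now on, take means on an ergodic component in $\Omega_+$. Put $S=[\beta]$ and $u=\gamma z=\beta/r\ge\tau$. By Part 1,

$$1=[\tau+\beta^2/r]=S\,[\beta+\tau/u].$$

The last factor is at most $[1+\beta]<\infty$, so $S>0$. Together with (7), this gives

$$[\beta+\tau/u]=1/S,\qquad [1-\tau]=S^2,\qquad 0<S<1. \tag{17}$$

Define $\pi_k=1+\beta_{k-1}+\beta_{k-1}\beta_{k-2}+\cdots$, which is finite because $S<1$. We claim that

$$\mathbb E\,\alpha U\ge2\,\mathbb E\,\alpha\pi. \tag{18}$$

To prove this, return to the finite runs. Fix $0<c<1/5$ and an integer $M$, and scale the run so that $F_0=\kappa$ at the random origin. Put $e=d_0+g_0$, so that $\|e\|^2=U_0(1/\tau_0-1)$. Iterating (2) gives

$$x_0-x_m=\sum_{0\le j<m}w_{mj}\,g_j-V_me,\qquad w_{mj}\ge0,$$

where

$$W_m:=\sum_jw_{mj}=\sum_{k=0}^{m-1}\alpha_k(1+\beta_{k-1}+\dots+\beta_{k-1}\cdots\beta_0),\qquad V_m=\sum_{k=0}^{m-1}\alpha_k\beta_{k-1}\cdots\beta_0 .$$

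Let $P$ be the spectral projector of $H$ for eigenvalues at most $\eta=c/W_M$, and put $a=\|Pg_0\|$. Eigenvalues above $\eta$ contribute at most $U_0/\eta$ to $F_0$. Hence $a^2\ge1-U_0/(\eta\kappa)$.

Suppose that $V_M\|e\|\le cW_Ma$. Since $g_0-g_m=H(x_0-x_m)$, induction on $m\le M$ gives

$$\|P(g_m-g_0)\|\le\eta W_M(1+3c)a\le2ca .$$

It follows that $\|P(x_0-x_M)-W_MPg_0\|\le3cW_Ma$. The part of $F$ in the range of $P$ therefore decreases by

$$(g_0+g_M)^TP(x_0-x_M)\ge2(1-5c)a^2W_M .$$

The other part of $F_M$ is at most $\int_{(\eta,1]}\lambda^{-1}d\sigma_M$, while $F_0-F_M\le\sum_{k<M}\alpha_kU_k$.

Now let $i\to\infty$, using Skorokhod's representation and upper semicontinuity of the integral. Almost surely on $\Omega_+$, the condition $V_M\sqrt{U_0(1/\tau_0-1)}<cW_M$ implies

$$\sum_{k=0}^{M-1}\alpha_kU_k\ge2(1-5c)W_M-\int_{[c/W_M,\,1]}\frac{d\sigma_M}\lambda . \tag{19}$$

This condition holds for all large $M$. Indeed $W_M\ge M$, whereas $V_M$ is bounded because $S<1$ and $\alpha_k=o(k)$.

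The integral in (19), divided by $W_M$, is at most

$$\int_{(0,1]}\min\{1/c,\,1/(M\lambda)\}\,d\sigma_M .$$

By stationarity and dominated convergence, this tends to zero in mean, hence almost surely along a subsequence. Applying the ergodic theorem to truncations of $\pi$ gives $\liminf W_M/M\ge\mathbb E\,\alpha\pi$. Divide (19) by $M$, let $M\to\infty$ along the subsequence, and then let $c\to0$. This proves (18).

In particular $[\pi]<\infty$, and

$$\tfrac14\,\mathbb E\,\alpha U\ge\tfrac12[\alpha][\pi]. \tag{20}$$

**Part 4: variable weights on $\Omega_+$.** By (9), $[\alpha]\ge2$. The identities

$$\pi_{k+1}=1+\beta_k\pi_k=1+\beta_k+\beta_k\beta_{k-1}\pi_{k-1}$$

give

$$[\pi]\ge\frac1{1-S},\qquad [\pi]\ge\frac{[1+\beta]}{1-S^2}. \tag{21}$$

By (17), $[1+\beta]\ge1/S$. Hence $[\pi]\ge1/(S-S^3)\ge3\sqrt3/2$. Combining (14), (16) and (20) proves (a).

**Part 5: a constant weight on $\Omega_+$.** Now $1-\gamma=(1-\theta)(1-\tau)$. Put $Q=(1-\theta)S^3$. By (8) and (17), $[\xi]=Q[z]$. Since $[z]\ge1+[\xi]$, we obtain

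$$[z]\ge\frac1{1-Q},\qquad \theta\le[\gamma]=\frac S{[z]}\le S-(1-\theta)S^4 .$$

The second inequality implies $(1-\theta)(1+S+S^2+S^3)\ge1$. If $\theta\ge2/3$, this forces $S>4/5$. Then $\frac12[\alpha][\pi]>5>J(\theta)$ by (21), and the first assertion of (b) follows.

For the other assertions, use the decompositions

$$1+\beta=\Big(\beta+\frac\tau u\Big)+\frac{\theta(1-\tau)}u+\frac\xi z,\qquad \alpha\ge(1+\beta)+(1-\gamma)zr+\xi r .$$

They yield

$$[1+\beta]\ge\frac1S+\theta S+Q,\qquad [\alpha]\ge\frac1S+\theta S+Q+\big((1-\theta)S^2+Q\big)[z]. \tag{22}$$

With $w=1/S-S$, relations (21) and (22) give

$$[\pi]\ge\frac{1/S+S^3}{1-S^2}=w+\frac2w\ge2\sqrt2 .$$

They also give $[\alpha]\ge1/S+\min\{S,\,S^2+2S^3\}$. This is at least $9/4$ for $S\le1/2$, and at least $13/6$ for $1/2\le S\le2/3$. In both cases $\frac12[\alpha][\pi]\ge13\sqrt2/6>3$. For $S\ge2/3$, (21) gives $[\pi]\ge3$, so again $\frac12[\alpha][\pi]\ge3$. As $J(\theta)>4$ for $\theta<2/3$, the second assertion follows.

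If $\theta=0$, then $\Omega_0$ is null and $[z]\ge1+S^3$. By (22),

$$[\alpha]\ge\varphi(S):=1/S+S^2+2S^3+S^5+S^6 .$$

The function $\varphi$ is convex, with $\varphi(1/2)>2.54$, $\varphi'(1/2)=-1$ and $\varphi'(0.55)>0$. Thus $\varphi>2.49$, and $\frac12[\alpha][\pi]>2.49\sqrt2>7/2$. □

## 3. EXAMPLES OF SLOW CONVERGENCE

### 3.1. Sharpness of the rates

We first show that a quadratic run can be reached from the standard start.

**Lemma 3.1.** Let $(x_k,d_k)_{k\ge1}$ be an infinite quadratic run with $d_1\ne-g_1$. There are a point $x_0$ and a $C^\infty$ function $f$, equal to $q(x)=\frac12x^THx$ outside a ball not containing $0$, on which the algorithm generates $x_1,x_2,\dots$ from $x_0$. Each step ends at the unique global minimizer of $f$ on the search line.

*Proof.* The vector $w=d_1+g_1$ is orthogonal to $g_1$. Put

$$g_0=-\frac{G_1w}{\|w\|^2},\qquad \alpha_0=\frac{G_0}{g_0^THg_0},\qquad x_0=x_1+\alpha_0g_0,\qquad p=g_0-Hx_0 .$$

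Then $p^Tg_0=0$ and $q(x_0)>q(x_1)$. Take a smooth function $\chi$ supported in the unit ball and equal to 1 near $0$, and set

$$f(x)=q(x)+p^T(x-x_0)\,\chi\big((x-x_0)/\delta\big).$$

We have $\nabla f(x_0)=g_0$, and $f=q$ on the first search line. For small $\delta$ we have $f>q(x_1)$ on the modified ball, so later line minimizations are unaffected. Finally, $\beta_0=G_1/G_0$ for every $\theta_0$, and hence $\beta_0d_0=w$. □

**Theorem 3.2.** Let $\kappa>1$, and let the weight $\theta$ be constant.

(a) For $\theta<1$, the worst-case root factor in two variables is exactly $\rho(\theta,\kappa)$.

(b) For $\theta>1/2$, there is a run in three variables whose root factor is the solution $\rho\in(0,1)$ of

$$\kappa(1-\rho)\big(1-\Phi(\rho)\big)=(1+\rho)^2. \tag{23}$$

*Proof.* By Theorem 2.3 and Lemma 3.1, it suffices to exhibit quadratic runs with these rates. Here we scale $H$ to have smallest eigenvalue 1.

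(a) Take $(\rho,m)$ from (13), $H=\operatorname{diag}(1,\kappa)$, $a^2=(1-m)/2$ and $b^2=(1+m)/2$. Put

$$g_k=\rho^k\big(a,\,(-1)^kb\big),\qquad d_k=-\rho^k\Big(\frac a{1-m},\,\frac{(-1)^kb}{1+m}\Big).$$

Substitution shows that (2) holds with $\alpha_k=(1-\rho)(1-m)$ and $\beta_k=\rho m$, and that $g_{k+1}^Td_k=0$. Also $\tau_k=1-m^2$ and $\xi_k=m/\rho$. The equation $\rho=\Phi(m)$ says that $\xi_k=\gamma_k/(1-\gamma_k)$, so (6) gives exactly $\beta_k=\rho m$.

(b) Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and take $H=\operatorname{diag}(1,1,\kappa)$. Put $\alpha=(1+\rho)^2/\kappa$. Since $\Phi(\rho)<\rho$, equation (23) gives $(1-\rho)^2<\alpha<(1+\rho)^2$. We can therefore choose $\omega$ with $|1-\rho e^{i\omega}|^2=\alpha$. Put

$$a^2=\frac{2\rho}{(1-\rho)(\kappa-1)}<1,\qquad b^2=1-a^2,$$

$$g_k=\rho^k\big(ae^{ik\omega},\,(-1)^kb\big),\qquad d_k=-\rho^k\Big(\frac{ae^{ik\omega}}{1-\rho e^{-i\omega}},\,\frac{(-1)^kb}{1+\rho}\Big).$$

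Then (2) holds with $\alpha_k=\alpha$ and $\beta_k=\rho^2$, and $\|d_k\|^2=G_k/(1-\rho^2)$. The identity

$$2\operatorname{Re}\frac1{1-\zeta}=1+\frac{1-|\zeta|^2}{|1-\zeta|^2}$$

now gives $g_k^Td_k=-G_k$ for all $k$. Hence $g_{k+1}^Td_k=0$.

Lastly, $a^2(1+\cos\omega)=\alpha/(1-\rho)=1-\Phi(\rho)$. Thus $\xi_k=\Phi(\rho)/\rho=(1-\gamma_k)/\gamma_k$, and (6) gives $\beta_k=\rho^2$. □

**Corollary 3.3.** For $2/3\le\theta\le1$,

$$R(\{\theta\},\kappa)=1-\frac{4\theta}{(2\theta-1)\kappa}+o(1/\kappa)\qquad(\kappa\to\infty).$$

In two variables, with $m_\theta$ the positive root of $(1-\theta)m^2(1+m)=1$,

$$1-\rho(\theta,\kappa)\sim
\begin{cases}
\dfrac2\kappa\,\dfrac{1+m_\theta}{1-m_\theta}, & 0\le\theta<1/2,\\[2mm]
2\sqrt{5/\kappa}, & \theta=1/2,\\[1mm]
(2\theta-1)/\theta, & 1/2<\theta<1 .
\end{cases}$$

In particular $7/2\le s(0)\le\psi^7$, and $s(\theta)$ is finite for every $\theta\ne1/2$.

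*Proof.* We have $\Phi(1)=(1-\theta)/\theta$ for $\theta>0$. So for $\theta>1/2$, (23) gives $\kappa(1-\rho)\to2J(\theta)$. Together with Theorem 2.4 this proves the first formula.

The second formula follows from (13). If $\theta<1/2$, then $m\to m_\theta<1$. If $\theta\ge1/2$, then $m\to1$, and for $\theta=1/2$ we have $1-\Phi(m)\sim5(1-m)$.

Finally, $m_0=1/\psi$. Since $\psi+1=\psi^3$ and $\psi-1=\psi^{-4}$, we get $(1+m_0)/(1-m_0)=\psi^7$. □

### 3.2. RMIL on convex quadratics

The functions of Lemma 3.1 need not be convex. For RMIL, slow convergence occurs on convex quadratics as well. In the run constructed below, every second direction is close to $-g_k$. RMIL then imitates conjugate gradients restarted every two steps, whose cycles were studied by Forsythe [7]; see also [1, 3].

By *Powell's restart* [12] we mean setting $d_{k+1}=-g_{k+1}$ whenever $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$.

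**Theorem 3.4.** There is a constant $c>0$ with the following property. For every sufficiently large $\kappa$, there are a positive definite $3\times3$ matrix $H$ of condition number $\kappa$ and a point $x_0\ne0$ such that RMIL, applied to $f(x)=\frac12x^THx$ with $d_0=-g_0$ and exact line search, satisfies

$$f(x_k)\ge\tfrac13\,(1-c/\kappa)^k\,f(x_0)\qquad\text{for all }k .$$

Powell's restart is never triggered on this run.

*Proof.* Take $H=\operatorname{diag}(B,\varepsilon^{-2})$ with $B=\operatorname{diag}(\nu,1)$. At an even iteration, normalize the first component of the gradient to 1 and write

$$g=(w,\varepsilon u),\quad w=(1,h),\qquad d=-(p,\varepsilon v),\quad p=w+\varepsilon a,\quad v=u+\varepsilon b,$$

with $a\in\mathbb R^2$. The condition $g^Td=-G$ fixes $a_1=-ha_2-\varepsilon^2ub$. So the state consists of $X=(h,u)$ and $Y=(a_2,b)$, and the standard start corresponds to $Y=0$. Moreover,

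$$\gamma=\tau=1-\varepsilon^2\chi,\qquad \chi=\frac{\|a\|^2+\varepsilon^2b^2}{\|d\|^2}.$$

Primes denote the next two iterations. Put $q=p^TBp+v^2$. The first step has length $\alpha=G/q$ and gives $g'=(w',u'/\varepsilon)$, where

$$w'=w-\alpha Bp,\qquad u'=\varepsilon^2u-\alpha v .$$

The HS coefficient is $\varepsilon^{-2}\hat\beta$, with $\hat\beta=-(u'v+\varepsilon^2w'^TBp)/q$. Hence $d'=-\varepsilon^{-2}(p',\varepsilon v')$, where

$$p'=\tau\hat\beta p+\varepsilon^2w',\qquad v'=u'+\tau\hat\beta v .$$

The second step has length $\varepsilon^2\hat\alpha$ and gives $g''=(w'',\varepsilon u'')$, where

$$\hat\alpha=\frac{u'^2+\varepsilon^2\|w'\|^2}{p'^TBp'+v'^2},\qquad w''=w'-\hat\alpha Bp' .$$

Identity (8), which does not depend on the scaling of $H$, determines $u''$:

$$g''^Tg'=w''^Tw'+u''u'=-\frac{\hat\alpha}{\alpha}\,\chi\,\tau\hat\beta^2G. \tag{24}$$

Finally, the RMIL formula gives

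$$(a'',b'')=\varepsilon\,\frac{\|g''\|^2-g''^Tg'}{\|p'\|^2+\varepsilon^2v'^2}\,(p',v').$$

Divide by $w_1''$ and reflect the second coordinate. Both operations are symmetries of the iteration. We obtain a rational map $T_{\varepsilon,\nu}$ of the state, depending rationally on $(\varepsilon,\nu)$.

At $\varepsilon=\nu=0$ the formulas reduce to

$$q=h^2+u^2,\quad \alpha=\frac{1+h^2}q,\quad u'=-\alpha u,\quad \hat\beta=\frac{\alpha u^2}q,\quad \hat\alpha=\frac q{h^2},\quad w''=(1,-1/h).$$

No denominator vanishes near $Z_*=(1,1,0,0)$. So $T$ is smooth in the state and the parameters there, and

$$T_{0,0}(h,u,Y)=\big(1/h,\ 1/u+O(\|Y\|^2),\ 0\big).$$

Thus $Z_*$ is a fixed point with derivative $\operatorname{diag}(-1,-1,0,0)$. Since 1 is not an eigenvalue, it continues smoothly to a fixed point $Z(\varepsilon,\nu)$.

We now reach this fixed point from the standard start by the usual stable manifold argument. Seek an orbit $Z(\varepsilon,\nu)+\zeta_j$, $j\ge0$, whose initial $Y$-part is zero, in the Banach space with norm $\sup_j2^j\|\zeta_j\|$. The orbit equations and the initial condition define a $C^1$ equation in that space, solved by $\zeta=0$ at $\varepsilon=\nu=0$. Writing $\zeta_j=(X_j,Y_j)$, its linearization there is

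$$\zeta\longmapsto\big((X_{j+1}+X_j)_{j\ge0},\ (Y_{j+1})_{j\ge0},\ Y_0\big).$$

This map is an isomorphism, since $X_{j+1}+X_j=t_j$ has the unique decaying solution $X_j=\sum_{l\ge0}(-1)^lt_{j+l}$. The implicit function theorem gives such an orbit for all small $(\varepsilon,\nu)$. The whole orbit is as close to $Z_*$ as we wish when $(\varepsilon,\nu)$ is small.

Along this orbit, $|g'^Tg|/\|g'\|^2=O(\varepsilon^2)$. By (24), $|g''^Tg'|/\|g''\|^2=O(\chi)$, which is also small. Hence Powell's restart is never triggered.

Each pair of steps multiplies the first component of the gradient by

$$w_1''=1-\nu(\alpha p_1+\hat\alpha p_1').$$

The bracket equals 2 at $Z_*$ when $\varepsilon=\nu=0$, so $w_1''\ge1-3\nu$ along the orbit. Fix a small $\varepsilon>0$ and put $\nu=1/(\kappa\varepsilon^2)$. For large $\kappa$,

$$2f(x_{2j})\ge(1-3\nu)^{2j}/\nu,\qquad 2f(x_0)\le2/\nu .$$

Since $f(x_k)$ decreases, the claim follows with $c=3/\varepsilon^2$. □

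### 3.3. Commentaries

On a quadratic, (10) shows that a hybrid step reduces $f$ at least as much as a steepest descent step from the same point. Kantorovich's inequality then bounds the number of iterations per digit by $O(\kappa)$. So the order in Theorem 3.4 is exact. On the same three-variable problems HS terminates in at most three steps.

The examples also apply to the particular weight of [8] when the line search is exact. If $\beta_k^{HS}\ne\beta_k^{RMIL}$, the Newton condition (12) of [8] then has the solution $\theta_k=1$. Formula (14) of [8], as printed, has the opposite sign and is clipped to $\theta_k=0$. The algorithm is therefore HS or RMIL with Powell's restart, according to the reading.

Neither reading is accelerated in the worst case. For $\theta=1$, the run of Theorem 3.2(b) has $\xi_k=0$, never restarts, and has root factor $1-4/\kappa+o(1/\kappa)$. For $\theta=0$, Theorem 3.4 applies.

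## 4. CONCLUSION

Under exact line search and without restarts, the RMIL term improves the worst-case local rate of HS in arbitrary dimension for large $\kappa$. For constant weights $\theta\ge2/3$, the gain in speed is exactly the factor $\theta/(2\theta-1)$. For RMIL itself it is at least $7/4$. The price is the loss of quadratic termination: RMIL can need order $\kappa$ iterations per digit on a convex quadratic in three variables.

In two variables the worst-case factor is known for every constant weight. In higher dimension we have not determined the exact speed for $\theta<2/3$. In particular, we do not know whether $s(0)=\psi^7$, or whether the acceleration at $\theta=1/2$ persists for $n\ge3$.
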